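\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}

\title{Typical and Average Pseudoweight Layers\\ in Regular LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth rate of the degree-$M$ AWGN-pseudoweight distribution of a typical $(j,k)$-regular low-density parity-check (LDPC) code, $3\le j<k$, is estimated uniformly in the cover degree $M$. Let $\gamma=1-\log(j-1)/\log(k-1)$. At relative pseudoweight $\alpha\in[CM^{-\gamma},1)$ the growth rate is $\log^+(M\alpha^{1/\gamma}\sqrt{1-\alpha})+O(1)$, and below $cM^{-\gamma}$ there are no nonzero degree-$M$ pseudocodewords; the constants depend only on $(j,k)$. For $M\ge3$ the ensemble average has the same form with $\gamma$ replaced by $1$. It first reaches zero at $\alpha$ of order $1/M$, and its limit on that scale is found exactly. For the number of pseudocodewords of relative pseudoweight at least a fixed $\alpha<1$, the typical and average growth rates agree to within $O(1/M)$.
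\end{abstract}

\section{Introduction}

Linear-programming and message-passing decoders are affected by the codewords of all finite covers of a Tanner graph. The projections of these codewords are called \emph{pseudocodewords} \cite{KLVW,VK}. On the additive white Gaussian noise (AWGN) channel, their effect is measured by the \emph{AWGN-pseudoweight} \cite{Wiberg}. For regular low-density parity-check (LDPC) codes, the degree $M$ of the cover matters greatly. At $M=1$ the minimum weight of a typical code is linear in the block length \cite{Gallager}, whereas over all covers the minimum pseudoweight is sublinear \cite[Corollary 50]{VK}.

Flanagan \cite[Theorem 1]{Flanagan} expressed the growth rate $G_M(\alpha)$ of the \emph{ensemble-average} number of degree-$M$ pseudocodewords of relative pseudoweight $\alpha$ through a system of $2M+1$ equations, and evaluated it for $M\le3$. Abu-Surra, Divsalar and Ryan \cite{ADR} obtained average enumerators for protograph ensembles, and observed numerically that their first zero decreases with $M$. Degrees $2$ and $3$ were studied for spatially coupled ensembles on the erasure channel in \cite{ZMS}. We know of no earlier result giving the dependence of the growth rate on $M$, or deciding whether the average describes an individual code when $M$ is large.

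This paper addresses both questions for $(j,k)$-regular ensembles with $3\le j<k$. Theorem~\ref{thm:typ} gives the growth rate of a \emph{typical} code up to an additive constant independent of $M$ and $\alpha$, except for $\alpha$ within a constant factor of $M^{-\gamma}$. It shows that the minimum relative pseudoweight at degree $M$ has order exactly $M^{-\gamma}$, where $\gamma=1-\log(j-1)/\log(k-1)$. Theorem~\ref{thm:avg} solves the optimization problem of \cite{Flanagan} to the same accuracy for all $M\ge3$, and exactly in the limit $\alpha=x/M$, $M\to\infty$. The first zero of the average has order $1/M$, so it underestimates the typical minimum by an unbounded factor. Theorem~\ref{thm:agree} shows that the average does become exact, as $M\to\infty$, for the number of pseudocodewords above a fixed relative pseudoweight.

\section{Preliminaries and Notation}

Fix $3\le j<k$, and put
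\[
a=j-1,\qquad b=k-1,\qquad \gamma=1-\frac{\log a}{\log b}\in(0,1).
\]
The letters $c,C$ denote positive constants that depend only on $(j,k)$ and may change between occurrences. Logarithms are natural, $\log^+x=\max\{\log x,0\}$, $H$ is Shannon entropy and $h$ is binary entropy. We use the standard fact that a positive integer random variable of mean $\mu$ has entropy at most $\log(e\mu)$. For $x\in\R^n$, $\av{x}$ and $\av{x^2}$ are the mean and the mean square of the entries, $|x|$ is the Euclidean norm, and $x(S)=\sum_{v\in S}x_v$.

A Tanner graph has $n$ variable nodes of degree $j$ and $m=jn/k$ check nodes of degree $k$. Parallel edges are allowed. The distance $d$ between two variables is half their graph distance. Given $x\in\R^n$, a check $f$ \emph{reads} along its edges a tuple $x_f\in\R^k$. The code $\cC$ consists of the binary vectors for which every check reads a word of even weight. The \emph{fundamental cone} consists of the real vectors for which every check reads a tuple $u$ with
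\begin{equation}\label{eq:cone}
u\ge0,\qquad 2\max_i u_i\le\sum_i u_i .
\end{equation}

\begin{definition}
An \emph{$M$-cover} has $M$ copies of each node, and above each edge a perfect matching between the copies of its ends. A \emph{degree-$M$ pseudocodeword} is a vector $z$ obtained from a codeword of an $M$-cover by letting $z_v$ count the copies of $v$ labelled $1$. For $z\ne0$ its AWGN-pseudoweight is $w(z)=n\av{z}^2/\av{z^2}$.
\end{definition}

Let $\cL_M\subset\mathbb Z^k$ be the set of sums of $M$ even-weight binary words. Let $\cS$ be the set of integer tuples of even sum that satisfy (\ref{eq:cone}), and let $\cS_M=\cS\cap[0,M]^k$. The following elementary facts are in the spirit of \cite{KLVW,ADR}.

\begin{proposition}\label{prop:local}
(i) A vector is a degree-$M$ pseudocodeword if and only if every check reads a tuple in $\cL_M$.

(ii) $\cL_M\subseteq\cS_M$, and every $u\in\cS$ of sum at most $2M$ lies in $\cL_M$.

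(iii) Let $M>M_0=k2^k$. An integer tuple of even sum lying in $M-M_0$ times the convex hull of $\cL_1$ lies in $\cL_M$.
\end{proposition}
\begin{IEEEproof}
(i) The copies of a check $f$ read $M$ even words with sum $z_f$. Conversely, given such words, label $z_v$ copies of each $v$ with $1$. Above each edge, match ones to ones and zeros to zeros.

(ii) The set $\cS$ contains $\cL_1$ and is closed under addition. If $u\in\cS$ is nonzero, subtracting $1$ from its two largest entries leaves a tuple in $\cS$. This is clear unless three entries equal the maximum $r$. In that case the sum is even and at least $3r$, hence at least $2r+2$. Now use induction.

(iii) Write $u=\sum_{y\in\cL_1}\lambda_y y$ with $\lambda_y\ge0$ and $\sum\lambda_y=M-M_0$. The remainder $u-\sum\lfloor\lambda_y\rfloor y$ lies in $\cS$ and has sum at most $M_0$. Apply (ii) to it.
\end{IEEEproof}

The enumerator in \cite[Proposition 1]{Flanagan} counts $\cS_M$. For $M\ge2$ this is larger than $\cL_M$, as $(M,M,2,0,\dots,0)$ shows. We treat both conventions at once. From now on $\cA_M$ denotes either $\cL_M$ for all $M$ or $\cS_M$ for all $M$, and a degree-$M$ pseudocodeword is a vector for which every check reads a tuple in $\cA_M$.

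The next two lemmas give upper and lower bounds on the number of pseudocodewords. Let $N^{(M)}(\alpha,\epsilon)$ be the number of nonzero degree-$M$ pseudocodewords with $|w(z)/n-\alpha|\le\epsilon$.

\begin{lemma}\label{lem:count}
For $\mu>0$ and $0<\alpha\le1$, the number of nonzero $z\in\{0,\dots,M\}^n$ with $\av z\le\mu$ and $w(z)\ge\alpha n$ is at most
\[
(M+1)\bigl[C\bigl(1+\min\{\mu,M\sqrt{1-\alpha}\}\bigr)\bigr]^n .
\]
\end{lemma}
\begin{IEEEproof}
There are $\binom{n+\lfloor\mu n\rfloor}{n}\le[e(1+\mu)]^n$ nonnegative integer vectors of mean at most $\mu$. Also $\av{z^2}-\av z^2\le M^2(1-\alpha)$. So for $r=\lfloor\av z\rfloor$, the numbers $|z_v-r|$ have mean at most $1+M\sqrt{1-\alpha}$. Choose $r$, then these absolute values, then the signs.
\end{IEEEproof}

We shall combine this with the inequality
\begin{equation}\label{eq:min}
\min\{\alpha^s,\sqrt{1-\alpha}\}\le2^s\alpha^s\sqrt{1-\alpha}\qquad(s\ge1).
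\end{equation}

\begin{lemma}\label{lem:pad}
Fix $\alpha\in(0,1)$, $\epsilon>0$, and integers $B\ge1$ and $M\ge k(B+2)$. Put $L=\lfloor M/(k(B+2))\rfloor$. For each large $n$, let $y^0,\dots,y^r\in\{0,\dots,B\}^n$ be vectors such that $y^0$ is constant, consecutive vectors differ in a number of positions bounded independently of $n$, and
\[
\av{y^r}\le3,\qquad\av{(y^r)^2}\ge25/\alpha .
\]
Then for large $n$ there is an index $i$ such that every Tanner graph whose fundamental cone contains $y^i$ has
\[
N^{(M)}(\alpha,\epsilon)\ge\tfrac12\max\{1,L\sqrt{1-\alpha}\}^n .
\]
\end{lemma}
\begin{IEEEproof}
Let $\ell=\lfloor L\sqrt{1-\alpha}\rfloor$, let $\xi$ be uniform on $\{0,\dots,\ell\}^n$, and put $z^i=2(Ly^i+L\one+\xi)$. The entries of $L\one+\xi$ lie in $[L,2L]$, so this vector is in the cone. The entries of $z^i$ are even and at most $2M/k$. By Proposition~\ref{prop:local}(ii), $z^i$ is a degree-$M$ pseudocodeword whenever $y^i$ is in the cone.

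Put $\alpha_i=(\E\av{z^i})^2/\E\av{(z^i)^2}$. Then $1-\alpha_0\le\ell^2/L^2\le1-\alpha$, and $\alpha_r\le(5L)^2/(25L^2/\alpha)=\alpha$. Consecutive values differ by $O(1/n)$, so some $\alpha_i$ equals $\alpha+O(1/n)$. By Chebyshev's inequality, $|w(z^i)/n-\alpha|\le\epsilon$ for at least half of the $(\ell+1)^n$ choices of $\xi$.
\end{IEEEproof}

\section{Growth Rate of the AWGN-Pseudoweight Distribution of a Typical Code}

In the $(j,k)$-regular ensemble, the $jn$ variable sockets are matched to the $jn$ check sockets uniformly at random. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with $k\mid jn$.

\begin{definition}
For $\alpha\in(0,1]$, the \emph{average growth rate} and the lower and upper \emph{typical growth rates} are
\begin{align*}
G_M(\alpha)&=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\frac1n\log\E N^{(M)}(\alpha,\epsilon),\\
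\Gamma^-_M(\alpha)&=\lim_{\epsilon\downarrow0}\ \sup\{g: N^{(M)}(\alpha,\epsilon)\ge e^{gn}\text{ w.h.p.}\},\\
\Gamma^+_M(\alpha)&=\lim_{\epsilon\downarrow0}\ \inf\{g: N^{(M)}(\alpha,\epsilon)\le e^{gn}\text{ w.h.p.}\}.
\end{align*}
\end{definition}

The shrinking window avoids the divisibility conditions imposed by the equation $w(z)=\alpha n$. Markov's inequality gives $\Gamma^-_M\le\Gamma^+_M\le G_M$. Our main result is the following.

\begin{theorem}\label{thm:typ}
For $3\le j<k$ there are $c,C>0$ with the following properties.

(a) With high probability, simultaneously for all $M\ge1$, every nonzero degree-$M$ pseudocodeword has $w(z)\ge cM^{-\gamma}n$.

(b) Whenever $CM^{-\gamma}\le\alpha<1$, we have $\Gamma_M^-(\alpha)\ge0$ and
\begin{equation}\label{eq:typ}
\Bigl|\Gamma^\pm_M(\alpha)-\log^+\bigl(M\alpha^{1/\gamma}\sqrt{1-\alpha}\bigr)\Bigr|\le C .
\end{equation}

In particular, for each fixed $M$, the minimum degree-$M$ pseudoweight lies w.h.p.\ between $cM^{-\gamma}n$ and $2CM^{-\gamma}n$.
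\end{theorem}

The proof needs two more lemmas. For a set $T$ of variables, let $\cN(T)$ be the set of adjacent checks, let $T^+=\{v:d(v,T)\le1\}$, and let
\[
\df(T)=\max_{U\subseteq T}\bigl(a|U|-|\cN(U)|\bigr).
\]
For a set $S$ of $s\ge1$ variables, put $S_i=\{v:d(v,S)\le i\}$ and $s_i=2s(ab)^i$. At most $jb(ab)^{i-1}\le\frac32(ab)^i$ variables lie at distance $i\ge1$ from a given one. Since $ab\ge6$, this gives $|S_i|\le s_i$.

\begin{lemma}\label{lem:exp}
For each $\eta>0$ there is $\epsilon\in(0,1/2)$ such that, w.h.p., for all nonempty $S$ and all $i\ge1$ with $s_i\le\epsilon n$,
\[
\df(S_i)\le\eta_is_i,\qquad\text{where}\quad\eta_i=\min\bigl\{\eta,\ 4(i+1)(ab)^{-i}+\sqrt{s_i/n}\bigr\}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $S$ and $i\ge0$ with $s_i\le n/2$. Reveal the edges at $S_i$ in breadth-first order from $S$. Call an edge a collision if it leads to a node already discovered, and let $Y$ be the number of collisions. Counting nodes gives $Y=a|S_i|-|\cN(S_i)|+s$. The other edges form a forest, so $j|U|\le|U|+|\cN(U)|+Y$ for $U\subseteq S_i$. That is, $\df(S_i)\le Y$.

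At most $js_i$ edges are revealed. Each is a collision with conditional probability at most $jks_i/(jn/2)$. With $A=2ejk$ we obtain
\begin{equation}\label{eq:coll}
\Pr(Y\ge x)\le\Bigl(\frac{As_i^2}{xn}\Bigr)^x\qquad(x>0).
\end{equation}

First take $i=0$ and $x=(1+\eta)s$. There are at most $(en/s)^s$ sets of size $s$, so the union bound over $s\le\epsilon n$ is at most $\sum_s[e(4A)^{1+\eta}(s/n)^\eta]^s$. This tends to zero if $\epsilon$ is small. Hence w.h.p.\ $a|U|-|\cN(U)|\le\eta|U|$ for all $|U|\le\epsilon n$, which gives the first bound in the minimum.

Next take $i\ge1$ and $x=8(i+1)s+s_i\sqrt{s_i/n}$. If $\epsilon\le A^{-4}$, the base in (\ref{eq:coll}) is at most $(s_i/n)^{1/4}$. If also $\epsilon\le1/(2eab)$, then $en/s=2e(ab)^in/s_i\le(n/s_i)^{i+1}$. So the probability is at most $(en/s)^{-2s}$. Its sum over all $S$ and the $O(\log n)$ values of $i$ is $O(n^{-1}\log n)$. This gives the second bound.
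\end{IEEEproof}

The next lemma limits the share of a pseudocodeword that a small set can carry. A qualitative property of this kind is studied by Bazzi and Audah \cite{BA}. The use of a matching obtained from expansion follows Feldman \emph{et al.}\ \cite{FMSSW}. To obtain the sharp power, we apply the matching to all the balls around an extremal set.

\begin{lemma}\label{lem:spread}
Let $\theta=\log a/\log(ab)$. There is $C_1=C_1(j,k)$ such that, w.h.p., every $z$ in the fundamental cone and every set $S$ of variables satisfy
\begin{equation}\label{eq:spread}
z(S)\le C_1(|S|/n)^\theta\, n\av z .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T$ be any set of variables. Apply the deficiency form of Hall's theorem to $a$ copies of each variable of $T^+$. We obtain a set $W\subseteq T^+$ with $|W|\le\df(T^+)$, and $a$ marked edges at each variable of $T^+\setminus W$, such that no check meets two marked edges.

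For each marked edge at $v\in T\setminus W$, (\ref{eq:cone}) bounds $z_v$ by the sum of the values on the other edges of its check. Those edges are unmarked and end in $T^+$, and none is used twice. A variable of $T^+\setminus W$ has one unmarked edge, and a variable of $W$ has $j$. Thus $a\,z(T\setminus W)\le z(T^+\setminus W)+j\,z(W)$, and so
\begin{equation}\label{eq:step}
z(T^+)\ge a\,z(T)-2a\,z(W).
\end{equation}

By dominated convergence we may fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\sum_{i\ge1}\min\{\eta,4(i+1)(ab)^{-i}\}^\theta+\sum_{l\ge0}\min\{\eta,(ab)^{-l/2}\}^\theta\le\frac1{8a}.
\end{equation}
Assume the conclusion of Lemma~\ref{lem:exp} for this $\eta$. Given $z$, choose a nonempty $S$ maximizing $z(S)/|S|^\theta$, and call the maximum $K$. Let $t$ be the largest $i\ge1$ with $s_i\le\epsilon n$, or $t=0$ if there is none. For $1\le i\le t$ we have $s_i/n\le(ab)^{i-t}$. Hence (\ref{eq:eta}) gives $\sum_{i=1}^t\eta_i^\theta\le1/(8a)$.

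Apply (\ref{eq:step}) with $T=S_{i-1}$. Since $S$ is a maximizer and $(ab)^\theta=a$, the exceptional set satisfies
\[
z(W)\le K(\eta_is_i)^\theta\le2\eta_i^\theta a^iz(S).
\]
Dividing (\ref{eq:step}) by $a^i$ and summing over $i$ gives
\[
a^{-t}z(S_t)\ge z(S)\Bigl(1-4a\sum_{i=1}^t\eta_i^\theta\Bigr)\ge\tfrac12z(S).
\]
Finally $s_{t+1}>\epsilon n$, so
\[
n\av z\ge z(S_t)\ge\tfrac12K\bigl(s(ab)^t\bigr)^\theta\ge\tfrac12K\Bigl(\frac{\epsilon n}{2ab}\Bigr)^\theta .
\]
This bound on $K$ is (\ref{eq:spread}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:typ}]
Assume (\ref{eq:spread}), and let $z\neq0$ be a degree-$M$ pseudocodeword. For $S=\{v:z_v>x\}$ we have $x|S|\le z(S)$. Since $1/(1-\theta)=2-\gamma$, it follows that $|S|/n\le(C_1\av z/x)^{2-\gamma}$. Therefore
\[
\av{z^2}\le\int_0^M2x\Bigl(\frac{C_1\av z}{x}\Bigr)^{2-\gamma}dx\le C\av z^{2-\gamma}M^\gamma ,
\]
that is,
\begin{equation}\label{eq:key}
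w(z)/n\ge c\,(\av z/M)^\gamma .
\end{equation}
Taking $S$ to be the support of $z$ in (\ref{eq:spread}) shows that the support has at least $cn$ elements. As $z$ is integral, $\av z\ge c$, and (a) follows.

By (\ref{eq:key}), every vector counted by $N^{(M)}(\alpha,\epsilon)$ has $\av z\le CM(\alpha+\epsilon)^{1/\gamma}$. Lemma~\ref{lem:count} and (\ref{eq:min}) now give the upper bound in (\ref{eq:typ}).

The lower bound holds for every long Tanner graph. It uses a truncated form of the canonical completion of Vontobel and Koetter \cite[Section 7]{VK}, who also suggest taking several roots. Let $t$ be the least integer with $(b/a)^t\ge25/\alpha$, and let $B=b^t$. Since $b/a=b^\gamma$, we have $B\le b(25/\alpha)^{1/\gamma}$. For a set $R$ of variables put
\[
y^R_v=\max\{b^{\,t-d(v,R)},1\},\qquad y^\emptyset=\one .
\]
The values read by one check differ by a factor of at most $b$, so $y^R$ is in the cone. Enlarge $R$ one variable at a time, from $\emptyset$ to size $r=\lceil n(ab)^{-t}\rceil$. Each step changes a bounded number of entries. At the end, for large $n$,
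\[
\av{y^R}\le1+\frac{3r}{2n}\sum_{i=0}^{t-1}(ab)^ib^{t-i}\le1+\frac{3r}{2n}(ab)^t\le3,
\qquad \av{(y^R)^2}\ge\frac rnb^{2t}\ge\frac{25}\alpha .
\]
If $\alpha\ge CM^{-\gamma}$ with $C$ large, then $M\ge k(B+2)$. Lemma~\ref{lem:pad} applies with $L\ge cM\alpha^{1/\gamma}$, which completes (b).

For the last assertion take $\alpha=CM^{-\gamma}$ if this is less than $1$. Otherwise any nonzero codeword suffices.
\end{IEEEproof}

\section{Growth Rate of the Ensemble Average}

All distributions in this section have finite support. For a distribution $\nu$ on $\cS$, let $q$ be the average of its $k$ marginals, and let $Z$ have law $q$. Define
\[
\mu(\nu)=\E Z,\qquad\delta(\nu)=\Pr(Z\ne0),\qquad\alpha(\nu)=\frac{(\E Z)^2}{\E Z^2},
\]
with $\alpha(\nu)=0$ if $Z=0$ surely. With $D$ denoting relative entropy, put
\begin{equation}\label{eq:F}
F(\nu)=\frac jkH(\nu)-aH(q)=H(q)-\frac jkD(\nu\|q^{\otimes k}).
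\end{equation}

We first recall the enumeration of \cite{Flanagan,BM} in entropy form. Suppose that $\nu$ is supported on $\cA_M$, and that $m\nu$ and $nq$ are integral. The expected number of pseudocodewords whose check tuples have empirical distribution $\nu$ is, in terms of multinomial coefficients,
\begin{equation}\label{eq:type}
\binom n{nq}\binom m{m\nu}\Big/\binom{jn}{jnq}=\exp\{nF(\nu)+O_M(\log n)\}.
\end{equation}
There are polynomially many such $\nu$. They approximate every distribution on $\cA_M$: round each $m\nu(u)$, $u\ne0$, down to a multiple of $j$. Both $F$ and $\alpha(\cdot)$ are continuous, the latter because $\alpha(\nu)\le\delta(\nu)$. Hence
\begin{equation}\label{eq:var}
G_M(\alpha)=\max\{F(\nu):\nu\text{ on }\cA_M,\ \alpha(\nu)=\alpha\}.
\end{equation}
For $\cA_M=\cS_M$, the equations of \cite[Theorem 1]{Flanagan} are the stationarity conditions of this problem.

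\begin{definition}
As in \cite{Flanagan}, let $\alpha_M^*=\inf\{\alpha>0:G_M(\alpha)\ge0\}$. Also let
\[
\Phi(\mu)=\sup\{F(\nu):\nu\text{ on }\cS,\ \mu(\nu)\le\mu\},\qquad\mu^*=\inf\{\mu:\Phi(\mu)>0\}.
\]
\end{definition}

By (\ref{eq:F}), $0\le\Phi(\mu)\le\log(e(1+\mu))$. The uniform distribution on $\cL_1$ has $F=(1-j/k)\log2>0$, so $\mu^*$ and $\alpha_M^*$ are at most $1/2$. The usual bounds on the entropy of a mixture give
\begin{equation}\label{eq:mix}
F(t\nu+(1-t)\nu')\ge tF(\nu)+(1-t)F(\nu')-a\,h(t).
\end{equation}
Taking $\nu'$ to be the point mass at $0$ gives $\Phi(\mu)\ge\Phi(t\mu)\ge t\Phi(\mu)-a\,h(t)$ for $0<t<1$. So $\Phi$ is continuous on $(0,\infty)$.

\begin{theorem}\label{thm:avg}
Let $3\le j<k$.

(a) For all $M\ge3$ and $0<\alpha<1$, $\bigl|G_M(\alpha)-\log^+(M\alpha\sqrt{1-\alpha})\bigr|\le C$.

(b) For each $x>0$, $\lim_{M\to\infty}G_M(x/M)=\Phi(x/4)$.

(c) For all $M\ge1$, $c/M\le\alpha_M^*\le C/M$. If $k\mu^*\le2/3$, which is always true when $j=3$, then $\lim_{M\to\infty}M\alpha^*_M=4\mu^*$.
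\end{theorem}

We prepare for the proof with one lemma on large entries and one on small supports.

\begin{lemma}\label{lem:trunc}
Fix $x>0$. If $\nu$ is a distribution on $\cS_M$ with $\alpha(\nu)\le x/M$, then $\mu(\nu)\le x$. Moreover there is a distribution $\nu'$ on $\cS$ such that, uniformly in $\nu$ as $M\to\infty$,
\[
\delta(\nu')=\delta(\nu),\qquad\mu(\nu')\le x/4+o(1),\qquad F(\nu')\ge F(\nu)-o(1).
\]
\end{lemma}
\begin{IEEEproof}
Write $\mu=\mu(\nu)$. Then $\mu^2\le(x/M)\E Z^2\le x\mu$, so $\mu\le x$.

Let $T=\lfloor\sqrt M\rfloor$. Put $\psi(r)=r$ for $r\le T$. For $r>T$, let $\psi(r)$ be the member of $\{T,T+1\}$ with the parity of $r$. Applied to each entry, $\psi$ maps $\cS$ into $\cS$. Indeed, the inequality $u_i\le\sum_{l\ne i}u_l$ survives if no term on the right changes. Otherwise the new right side is at least $T$, the new left side is at most $T+1$, and their difference is even.

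Let $\nu'$ be the image of $\nu$, and let $\mu'=\mu(\nu')$. We have $M\mu^2/x\le\E Z^2\le(T+1)\mu+M(\mu-\mu')$, so
\[
\mu'\le\mu-\mu^2/x+(T+1)x/M\le x/4+o(1).
\]
The map $\psi$ cannot increase the relative entropy in (\ref{eq:F}). It lowers $H(q)$ by at most $H(Z-\psi(Z))\le h(p)+p\log(ex/p)$, where $p=\Pr(Z\ne\psi(Z))\le x/T$. This is $o(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:sparse}
Suppose that a sequence of distributions on $\cS$ has $F(\nu)\ge0$, bounded $\mu(\nu)$, and $0<\delta(\nu)\to0$. Then $j=3$ and $\liminf\mu(\nu)\ge4/(b(b-1))$.
\end{lemma}
\begin{IEEEproof}
Write $\mu,\delta$ for $\mu(\nu),\delta(\nu)$, and put $\Lambda=\log(e/\delta)$. Averaging $\nu$ over coordinate permutations preserves $q$ and does not lower $F$, so assume $\nu$ symmetric.

Let $p_d$ be the probability of exactly $d$ nonzero entries. Then $p_1=0$, and the numbers $\rho_d=dp_d/(k\delta)$, $2\le d\le k$, sum to $1$. Given a support of size $d$, let $H_d$ be the entropy of one nonzero entry and $J_d$ the joint entropy of all $d$. Using $-p_0\log p_0\le1-p_0$, concavity of entropy and $h(\delta)\ge\delta\Lambda-\delta^2$, we get
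\[
H(\nu)\le\sum_{d\ge2}p_d\Bigl[\log\frac{e\binom kd}{p_d}+J_d\Bigr],\qquad
H(q)\ge\delta\Lambda-\delta^2+\delta\sum_{d\ge2}\rho_dH_d .
\]
Terms with $p_d=0$ are omitted. With $E_d=(j/d)J_d-aH_d$, these give
\begin{equation}\label{eq:sparse}
0\le\frac{F(\nu)}\delta\le a\delta+\sum_{d\ge2}\rho_d\Bigl[\Bigl(\frac jd-a\Bigr)\Lambda+\frac jd\log\frac{\binom b{d-1}}{\rho_d}+E_d\Bigr].
\end{equation}

For $d=2$ the two entries are equal, so $J_2=H_2$ and $E_2\le0$. For $d\ge3$ a nonzero entry has conditional mean at most $\mu/(\delta\rho_d)$, so $E_d\le H_d\le\Lambda+\log(\mu/\rho_d)$. For $j=d=3$ we can do better. The parity of the third entry $U$ is determined by the other two, so
\[
E_3=J_3-2H_3\le H(\lceil U/2\rceil)\le\Lambda+\log\frac{\mu+\delta}{2\rho_3}.
\]

After these substitutions, the coefficient of $\rho_d\Lambda$ in (\ref{eq:sparse}) is $1-j/2$ for $d=2$, and $j/d+2-j$ for $d\ge3$. It is zero for $j=d=3$ and negative otherwise. The remaining terms are bounded above. Since $\Lambda\to\infty$, we must have $j=3$ and $\rho_3\to1$. Then (\ref{eq:sparse}) yields $0\le\rho_3\log\bigl(\binom b2(\mu+\delta)/2\bigr)+o(1)$, which proves the claim.
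\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:avg}]
(a) Every nonzero degree-$M$ pseudocodeword has $\av z\le Mw(z)/n$. Lemma~\ref{lem:count} and (\ref{eq:min}) give the upper bound.

For the lower bound let $B=\lceil25/\alpha\rceil$. For $0\le i\le\lceil n/(kB)\rceil$, let $y^i$ equal $B$ on the first $ki$ variables and $0$ elsewhere. With probability $1/\binom{jn}{jki}\ge2^{-jn}$, the sockets of these variables are matched to those of the first $ji$ checks, and then $y^i$ is in the cone. If $M\ge k(B+2)$, Lemma~\ref{lem:pad} gives
\[
G_M(\alpha)\ge\log^+(cM\alpha\sqrt{1-\alpha})-j\log2 .
\]
Otherwise $M\alpha\le28k$, and a constant lower bound suffices. The tuple $(2,\dots,2)$ lies in $\cL_3$. This is clear for even $k$, and for odd $k$ it is the sum of $1101\cdots1$, $1011\cdots1$ and $0110\cdots0$. Giving it mass $\alpha$ and giving $0$ mass $1-\alpha$ in (\ref{eq:var}) shows that $G_M(\alpha)\ge-a\log2$.

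(b) The upper bound follows from (\ref{eq:var}), Lemma~\ref{lem:trunc} and the continuity of $\Phi$. For the lower bound, fix $\nu$ with $\mu=\mu(\nu)<x/4$. It is supported on $\cL_M$ for large $M$. Mix it with the point mass at $(M,M,0,\dots,0)\in\cL_M$, giving the latter weight $ks/(2M)$, and call the result $\nu_s$. For fixed $s>0$,
\[
M\alpha(\nu_s)\to(\mu+s)^2/s\qquad(M\to\infty).
\]
This limit has infimum $4\mu<x$ over $s$, and is unbounded. By the intermediate value theorem, $\alpha(\nu_s)=x/M$ for some $s=s(M)$ that stays bounded. By (\ref{eq:mix}), $F(\nu_s)\ge F(\nu)-o(1)$. Take the supremum over $\nu$ and use the continuity of $\Phi$.

(c) Part (b) gives $\limsup M\alpha_M^*\le4\mu^*$, and hence $\alpha^*_M\le C/M$. Since $\delta(\nu)\le\mu(\nu)$, Lemma~\ref{lem:sparse} shows that $\mu(\nu)\ge c$ whenever $F(\nu)\ge0$ and $\mu(\nu)>0$. As $M\alpha(\nu)\ge\mu(\nu)$, we get $\alpha_M^*\ge c/M$.

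Next, spread mass $k\delta/2$ uniformly over the binary words of weight two, and put the rest at $0$. This distribution has mean $\delta$ and
\begin{equation}\label{eq:pair}
F=\frac jk\Bigl[h\Bigl(\frac{k\delta}2\Bigr)+\frac{k\delta}2\log\binom k2\Bigr]-a\,h(\delta).
\end{equation}
Take $j=3$ and $\delta=1/(b(b-1))$. For $k=4$ the value exceeds $0.024$. For $k\ge5$, the bounds $y\log(e/y)-y^2\le h(y)\le y\log(e/y)$ give
\[
\frac F\delta\ge\frac12\log\frac{b^3\delta}e-\frac{3k\delta}4\ge\frac12\log\frac{16}{3e}-\frac5{16}>0 .
\]
So for $j=3$ we have $\mu^*\le1/(b(b-1))$, and in particular $k\mu^*\le2/3$.

Finally let $j\ge3$ and $k\mu^*\le2/3$, and suppose that $\liminf M\alpha_M^*<x<4\mu^*$. For infinitely many $M$ there is $\nu$ on $\cA_M$ with $F(\nu)\ge0$ and $0<\alpha(\nu)\le x/M$. These have $\mu(\nu)\le x$, and $x<4/(b(b-1))$ if $j=3$. By Lemma~\ref{lem:sparse}, $\delta=\delta(\nu)$ stays bounded away from zero.

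Take $\nu'$ from Lemma~\ref{lem:trunc}. For large $M$ we have $\delta\le\mu(\nu')<\mu^*$, so $p=1-\nu'(0)\le k\delta/2\le1/3$. For $1\le s\le6/5$, let $\nu^s$ give mass $s\nu'(u)$ to each $u\ne0$, and the rest to $0$. Up to terms proportional to $s$, $F(\nu^s)$ equals $\frac jkh(sp)-a\,h(s\delta)$. Using $\log(1-y)\ge-1.3y$ on $[0,0.4]$, we find
\[
s^2\frac{d}{ds}\frac{F(\nu^s)}s=\frac jk\log(1-sp)-a\log(1-s\delta)\ge s\delta(a-0.65j)\ge\frac{s\delta}{20}.
\]
Fix $s\in(1,6/5]$ with $sx/4<\mu^*$. For large $M$ we then have $\mu(\nu^s)<\mu^*$ and $F(\nu^s)/s\ge F(\nu')+(\delta/20)\log s>0$. This contradicts the definition of $\mu^*$.
\end{IEEEproof}

\section{Agreement of the Growth Rates at High Pseudoweight}

Let $N^{(M)}_{\ge\alpha}$ be the number of nonzero degree-$M$ pseudocodewords with $w(z)\ge\alpha n$.

\begin{theorem}\label{thm:agree}
Let $3\le j<k$ and $0<\alpha<1$. There are numbers $\varphi(\alpha)$ and $C_\alpha$ such that, for each fixed $M\ge C_\alpha$, both $\max_{\alpha\le\alpha'\le1}G_M(\alpha')$ and, with high probability, $\frac1n\log N^{(M)}_{\ge\alpha}$ lie within $C_\alpha/M$ of
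\begin{equation}\label{eq:agree}
\log M-\frac jk\log2+\varphi(\alpha).
\end{equation}
\end{theorem}

The number $\varphi(\alpha)$ is the exponent of a volume. If $\cA_M=\cL_M$, let $\Pi$ be the convex hull of $\cL_1$. If $\cA_M=\cS_M$, let $\Pi$ be the set of $u\in[0,1]^k$ satisfying (\ref{eq:cone}). Define the convex sets
\[
D_\alpha=\bigl\{x\in\R^n:\av x\ge\sqrt{\alpha\av{x^2}}\bigr\},\qquad Q_\alpha=\{x\in D_\alpha: x_f\in\Pi\text{ for every check }f\}.
\]
The even words span $\R^k$ affinely, so their centroid $\frac12\one$ is interior to $\Pi$. Fix $0<\rho\le\frac12\sqrt{1-\alpha}$ with $\frac12\one+[-\rho,\rho]^k\subseteq\Pi$. Then $D_\alpha$ contains the ball of radius $\rho\sqrt n$ about $\frac12\one$, and $Q_\alpha\supseteq\frac12\one+[-\rho,\rho]^n$. By convexity, for $s,r>0$,
\begin{equation}\label{eq:cube}
sQ_\alpha+[-r,r]^n\ \text{ lies in a translate of }\ (s+r/\rho)Q_\alpha .
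\end{equation}

Call a sequence of Tanner graphs \emph{tree-like} if it has $o(n)$ cycles of each fixed length, including length two. Gamarnik and Ramanan \cite{GR} found the volume exponent of the fractional independent-set polytope of regular graphs of large girth. Our argument instead uses Langevin dynamics to show that a log-concave free energy is determined locally. That method appears in the work of Montanari and Ren \cite{MR} on Ising models.

\begin{lemma}\label{lem:vol}
Along every tree-like sequence, $\frac1n\log\vol Q_\alpha$ converges to a finite limit $\varphi(\alpha)$ that does not depend on the sequence. The function $\varphi$ is left-continuous.
\end{lemma}
\begin{IEEEproof}
Put $V(x)=\dist(x,D_\alpha)^2+\sum_f\dist(x_f,\Pi)^2$.

\emph{Step 1: relaxing the constraints.} We claim that, uniformly over all Tanner graphs,
\begin{equation}\label{eq:thick}
\vol\{V\le\eta n\}\le e^{o(1)n}\vol Q_\alpha\qquad(\eta\to0).
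\end{equation}
Let $V(x)\le\eta n$. Clip $x$ to $[0,1]^n$ to obtain $y$. Then $|x-y|^2\le\eta n$ and $\dist(y_f,\Pi)\le\dist(x_f,\Pi)$. Fix $\sigma\in(0,1)$, and call $f$ bad if $\dist(y_f,\Pi)>\sigma\rho/2$. The set $R$ of variables adjacent to bad checks has size at most $4k\eta n/(\sigma\rho)^2$. Put
\[
t_v=\max\{\sigma,(1+\rho)^{-d(v,R)}\},\qquad y'_v=(1-t_v)y_v+t_v/2 .
\]
A bad check now reads $\frac12\one$. For any other check, let $t$ be the least $t_v$ among its variables, and let $u$ be the point of $\Pi$ nearest to $y_f$. On this check $t_v-t\le\rho t$. So each entry of $y'_f$ is within $\sigma\rho/2+\rho t/2\le\rho t$ of the corresponding entry of $(1-t)u+\frac t2\one$. Hence $y'_f\in\Pi$.

Only $O_{\sigma,\rho}(\eta n)$ variables have $t_v>\sigma$. Given a small $\epsilon>0$, we can therefore choose $\sigma$ and then $\eta\le\epsilon^2$ so that $|x-y'|\le\epsilon\sqrt n$. Then $\dist(y',D_\alpha)\le2\epsilon\sqrt n$. Moving $y'$ a fraction $2\epsilon/\rho$ of the way to $\frac12\one$ gives a point of $Q_\alpha$. So $\{V\le\eta n\}$ lies within distance $\zeta\sqrt n$ of $Q_\alpha$, where $\zeta\to0$ as $\eta\to0$.

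The ball of radius $\zeta\sqrt n$ is covered by the cubes $\sqrt\zeta\,(g+[-1,1]^n)$ with $g\in\mathbb Z^n$ and $\sum|g_v|\le\sqrt\zeta n$. There are $e^{o(1)n}$ of them, and (\ref{eq:cube}) gives (\ref{eq:thick}).

\emph{Step 2: a smooth integral.} For $\kappa>0$ and $\beta\ge0$ let
\[
U(x)=\kappa|x|^2+\beta V(x),\qquad I(\beta)=\int_{\R^n} e^{-U(x)}dx .
\]
Then $I(\beta)\ge e^{-\kappa n}\vol Q_\alpha$. If $\beta$ is large in terms of $\kappa,\eta,\rho$, the region $\{V>\eta n\}$ contributes at most $e^{-\beta\eta n}(\pi/\kappa)^{n/2}\le(2\rho)^n\le\vol Q_\alpha$. The rest contributes at most $\vol\{V\le\eta n\}$. By (\ref{eq:thick}), suitable fixed $\kappa,\beta$ make $\frac1n\log I(\beta)$ arbitrarily close to $\frac1n\log\vol Q_\alpha$ on all long graphs. It suffices to show that $\frac1n\log I(\beta)$ has a limit independent of the tree-like sequence.

Let $P_\beta$ have density proportional to $e^{-U}$. Then $(\log I)'(\beta)=-\E_{P_\beta}V$, and $I(0)=(\pi/\kappa)^{n/2}$. The function $V$ is convex with $V(0)=0$, its gradient is $2(j+1)$-Lipschitz, and $\sqrt V$ is $\sqrt{j+1}$-Lipschitz. Integration by parts gives $n=\E_{P_\beta}[x\cdot\nabla U]\ge2\kappa\E_{P_\beta}|x|^2$, so $\frac1n\E_{P_\beta}V\le(j+1)/(2\kappa)$. By dominated convergence, it suffices to show that $\frac1n\E_{P_\beta}V$ has a limit independent of the sequence, for each $\beta$.

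\emph{Step 3: locality.} Let $g^0,g^1,\dots$ be independent standard Gaussian vectors, and define
\[
x^0=g^0,\qquad x^{l+1}=x^l-\tau\nabla U(x^l)+\sqrt{2\tau}\,g^{l+1}.
\]
We use \cite[Theorem 1]{Dalalyan}. It states that if $U$ is $\lambda$-strongly convex with $\Lambda$-Lipschitz gradient and $0<\tau\le2/(\lambda+\Lambda)$, then the quadratic Wasserstein distance satisfies
\[
W_2(\mathrm{law}(x^l),P_\beta)\le(1-\lambda\tau)^lW_2(\mathrm{law}(x^0),P_\beta)+1.82(\Lambda/\lambda)\sqrt{\tau n}.
\]
Here $\lambda=2\kappa$, $\Lambda=2\kappa+2\beta(j+1)$, and the initial distance is $O_\kappa(\sqrt n)$. Since $\sqrt V$ is Lipschitz, we can make $\frac1n\E V(x^l)$ arbitrarily close to $\frac1n\E_{P_\beta}V$, with $\tau$ and $l$ independent of $n$ and of the graph. It remains to treat $\frac1n\E V(x^l)$ for fixed $\tau,l$.

The only nonlocal term of $\nabla U(x)$ is the projection of $x$ onto the circular cone $D_\alpha$. This projection has the form $Ax+B\one$, with $0\le A\le1$. The coefficients are functions of the mean and the standard deviation of the entries of $x$, and are continuous where the latter is positive.

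Define $y^l$ by the same iteration and the same Gaussians, but with $A,B$ at step $l$ replaced by constants $A_l,B_l$ chosen inductively as follows. Each $y^l_v$ is a Lipschitz function of the Gaussians within distance $l$ of $v$, and its moments are bounded independently of the graph. It is the same function for every $v$ whose neighbourhood of that radius is a tree, that is, for all but $o(n)$ variables. By Chebyshev's inequality, the mean and the standard deviation of $y^l$ converge in probability to constants independent of the sequence. The second constant is positive because of the fresh Gaussian term. Let $A_l,B_l$ be the values of $A,B$ at these constants.

The projection of $y^l$ then differs from $A_ly^l+B_l\one$ by $o(n)$ in expected squared norm; the moment bounds supply uniform integrability. As $\nabla U$ is Lipschitz, induction gives $\E|x^l-y^l|^2=o(n)$. Finally, $\frac1nV(y^l)$ is an average of local terms plus a continuous function of the mean and the standard deviation of $y^l$. Its expectation therefore converges to a limit independent of the sequence, and $\frac1n\E V(x^l)$ has the same limit.

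This proves convergence, and $\log(2\rho)\le\varphi(\alpha)\le0$. For each $\eta>0$, we have $Q_\alpha\subseteq Q_{\alpha'}\subseteq\{V\le\eta n\}$ when $\alpha'<\alpha$ is close enough to $\alpha$. So (\ref{eq:thick}) gives left-continuity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:agree}]
Let $X$ be the lattice of integer vectors that reduce to codewords modulo $2$. It is a union of $|\cC|$ cosets of $2\mathbb Z^n$. By Proposition~\ref{prop:local}, the set counted by $N^{(M)}_{\ge\alpha}$, with $0$ adjoined, lies between $X\cap(M-M_0)Q_\alpha$ and $X\cap MQ_\alpha$. The cubes $z+[-1,1]^n$, for $z$ in one coset, tile $\R^n$. By (\ref{eq:cube}), those centred in $sQ_\alpha$ lie in a translate of $(s+1/\rho)Q_\alpha$ and cover a translate of $(s-1/\rho)Q_\alpha$. Hence, for large $M$ and every graph,
\begin{equation}\label{eq:lattice}
1+N^{(M)}_{\ge\alpha}=|\cC|\,(M/2)^n\vol(Q_\alpha)\,e^{O_\rho(n/M)}.
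\end{equation}
The same $\rho$ serves for every smaller value of $\alpha$.

Fix $\ell$ and $\eta>0$. The degrees are bounded, so a graph with at least $\eta n$ cycles of length at most $\ell$ has $r=\lceil\eta'n\rceil$ disjoint such cycles, for some $\eta'=\eta'(\ell,\eta)>0$. We may assume $r\ell\le jn/2$. There are at most $(Cn)^i$ possible cycles of length $i$. Any $i\le jn/2$ prescribed socket pairs are all matched with probability at most $(2/(jn))^i$. So the event has probability at most $C^{\ell r}/r!=e^{-\omega(n)}$.

By Lemma~\ref{lem:vol} and a diagonal argument, for each $\epsilon>0$ there are $\ell,\eta$ such that all long graphs outside this event satisfy $|\frac1n\log\vol Q_\alpha-\varphi(\alpha)|\le\epsilon$. Thus
\begin{equation}\label{eq:super}
\Pr\Bigl(\Bigl|\frac1n\log\vol Q_\alpha-\varphi(\alpha)\Bigr|>\epsilon\Bigr)=e^{-\omega(n)}.
\end{equation}

Always $|\cC|\ge2^{n-m}$. So (\ref{eq:lattice}) and (\ref{eq:super}) give the required lower bound on $N^{(M)}_{\ge\alpha}$ w.h.p. The same bound follows for its expectation, and by (\ref{eq:type}) and (\ref{eq:var}) for $\max_{\alpha'\ge\alpha}G_M(\alpha')$.

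For $\nu$ on $\cL_1$, each coordinate is determined by the others. So $H(\nu)\le(k-1)H(q)$ and $F(\nu)\le(1-j/k)\log2$. By (\ref{eq:type}), $\E|\cC|\le2^{n-m}e^{o(n)}$. The event in (\ref{eq:super}) contributes at most $(M+1)^ne^{-\omega(n)}$ to $\E N^{(M)}_{\ge\alpha}$. By (\ref{eq:lattice}), the exponent of $\E N^{(M)}_{\ge\alpha}$ is therefore at most (\ref{eq:agree}) plus $O_\rho(1/M)$. Markov's inequality gives the upper bound w.h.p. Lastly, for $\alpha'\ge\alpha$ and small $\epsilon>0$, $G_M(\alpha')$ is at most the exponent of $\E N^{(M)}_{\ge\alpha-\epsilon}$. Let $\epsilon\to0$ and use the left-continuity of $\varphi$.
\end{IEEEproof}

\section{Examples and Discussion}

Consider the two ensembles evaluated in \cite{Flanagan}. The $(3,6)$-regular ensemble has $\gamma\approx0.569$, and the $(4,8)$-regular ensemble has $\gamma\approx0.435$. In each, the minimum relative pseudoweight of a typical code at degree $M$ has order $M^{-\gamma}$. For $(3,6)$, the proof of Theorem~\ref{thm:avg} gives $M\alpha_M^*\to4\mu^*\le1/5$. For $(4,8)$, the value of (\ref{eq:pair}) at $\delta=1/12$ exceeds $0.013$. Hence $k\mu^*\le2/3$, and $M\alpha_M^*\to4\mu^*\le1/3$.

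By Theorem~\ref{thm:avg}(c), no regular ensemble with $3\le j<k$ is asymptotically good in the sense of \cite{Flanagan}, which requires $\inf_M\alpha_M^*>0$. Note also that $\cA_M\subseteq\cA_{M+1}$, so $\alpha_M^*$ is nonincreasing in $M$. The order $\alpha_1^*<\alpha_2^*<\alpha_3^*$ reported in \cite{Flanagan} therefore cannot hold for the maxima in (\ref{eq:var}).

For large $M$ the theorems compare the average with a typical code as follows.
\begin{itemize}
\item For $C/M\le\alpha<cM^{-\gamma}$, the expected number of pseudocodewords is exponentially large, yet almost every code has none.
\item For $CM^{-\gamma}\le\alpha\le1/2$, we have $G_M(\alpha)-\Gamma^\pm_M(\alpha)=(1/\gamma-1)\log(1/\alpha)+O(1)$.
\item For the number of pseudocodewords above a fixed relative pseudoweight, the two exponents differ by $O(1/M)$.
\end{itemize}
The proof of Theorem~\ref{thm:avg}(b) shows where the discrepancy comes from. The average includes rare graphs in which a codeword of weight of order $n/M$ carries the value $M$. In a typical graph, Lemma~\ref{lem:spread} forces large entries to be accompanied by much more mass elsewhere.

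Some questions remain. We have not optimized the constants in Theorem~\ref{thm:typ}, so it gives no numerical information for $M=2$ or $3$. We have not shown that $\Gamma_M^-=\Gamma_M^+$ for fixed $M$. Finally, the limit $M\alpha_M^*\to4\mu^*$ is proved only when $k\mu^*\le2/3$, although the order $1/M$ holds for all $3\le j<k$.

\end{document}
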